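# The Worst-Case Cost of Static Pricing in Multi-class Loss Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how much long-run average revenue can be lost by using one fixed price per class in a loss network instead of solving the dynamic program. The network has $K$ classes with arbitrary routes, capacities and bandwidth requirements. Arrivals are Poisson, holding times are exponential, and the demand of each class is a continuous nonincreasing function of its own price that reaches zero. We prove that the worst-case ratio of optimal dynamic to optimal static revenue is $\Theta(\log^2K/\log\log K)$. When the service rates are equal, or within a factor $\exp((\log K)^{1/4})$ of each other, it is $\Theta((\log K/\log\log K)^2)$. We also give an explicit list of $O(\log K)$ static price vectors, one of which is within a factor $O(\log^2K)$ of the dynamic optimum.**

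## I. Introduction

An optimal pricing policy for a loss network assigns a price to every class in every state, and the number of states can be exponential in the number $K$ of classes. Simulation-based methods avoid this computation by searching a family of policies with few parameters [1]. Campos-Náñez and Patek [2] take the family of static prices, one per class, and tune it on-line while estimating the traffic parameters. The value of any such scheme depends on how much of the optimal revenue the family can earn.

The justification given in [2] is that static prices are asymptotically optimal when capacities and demands grow in a fixed network [3], [4]. Guarantees without a limit have been found since. On a single link with unit requirements and regular demands, static prices earn $15/19$ of the dynamic optimum [5], [6]. For networks there are guarantees, for static or other simple policies, that depend on the sizes of the requests and are strong when routes are short [6]–[8]. For arbitrary constraints, the best earlier guarantee we know of is a fraction of order $1/\sqrt K$, obtained by Aminian, Niazadeh and Nuti [8] with reversible admission rules. Their method compares with a fluid relaxation, and they show that it can give no more.

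Logarithmic factors are known for a related problem without departures, in which $n$ random offers are inspected once each and the accepted set must belong to a downward-closed family. Rubinstein [9] showed that a history-dependent rule comes within $O(\log^2n)$ of the hindsight optimum. Rubinstein and Singla [10] proved a lower bound of order $(\log n/\log\log n)^2$, and Zhang's study of tight bounds [11] obtains $O(\log^2n/\log\log n)$. We claim nothing new about that problem. Its results do not settle ours, because a static price cannot react to the state, and because our benchmark is a policy that cannot see the future.

In this paper we find the worst-case ratio of dynamic to static revenue up to constant factors. We assume Poisson arrivals, exponential holding times, and continuous nonincreasing own-price demands that can be priced down to zero. The results are as follows.

1) The worst-case ratio is $\Theta(\log^2K/\log\log K)$. The upper bound does not depend on routes, capacities or loads. The lower bound holds with unit capacities and linear demands, and uses widely separated service rates.
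2) If the service rates are within a factor $\exp((\log K)^{1/4})$ of each other, the worst-case ratio is $\Theta((\log K/\log\log K)^2)$. The lower bound holds with equal rates.
3) One of $O(\log K)$ explicit price vectors is always within a factor $O(\log^2K)$ of the dynamic optimum.

The upper bounds rest on the normalizing constant of the product-form distribution, which limits the load that any policy can carry. The improvement in 2) arises because the calls in progress contain a random sample of the calls admitted over several past holding times, and all of these samples must fit in the network together.

Several tools are borrowed. Dyadic value thresholds appear in [9], and exponential moments of the hindsight optimum in [11]. Our fingerprints follow the container method, in particular its version based on partition functions [12]. The worst-case networks adapt the tree instances of stochastic probing [13], and the idea of [10] of tying layers of decreasing value together with random codes.

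Section II presents the model and some preliminary results. Section III proves the guarantees for static prices (Proposition 1). Section IV constructs the networks on which they are attained (Propositions 2 and 3).

## II. Static and Dynamic Pricing of Loss Networks

Consider a network with capacity vector $C$ and nonnegative requirement matrix $M$, whose column $k$ lists the resources held by a call of class $k$. The state space is
$$S=\{n\in\mathbb Z_+^K: Mn\le C\}.$$
It is downward closed: if $n\in S$ and $0\le p\le n$ is an integer vector, then $p\in S$. At price $u_k$, requests of class $k$ arrive at rate $\alpha_k(u_k)$. A request that fits is admitted, pays $u_k$, and stays for an exponential time of rate $\beta_k>0$. Other requests are lost.

Logarithms are natural unless a base is shown, and all implied constants are absolute. We write $|n|=\sum_k n_k$. The expressions $\rho^n$, $n!$ and $\binom np$ denote products over the coordinates, and $\rho|_U$ is the vector $\rho$ with its coordinates outside $U$ set to zero.

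### A. Structural Assumptions

*Assumption 1:* We have $K\ge3$. Every class uses some resource and fits in the empty network. Each $\alpha_k$ is continuous and nonincreasing on a bounded interval $[0,\bar u_k]$, with $\alpha_k(\bar u_k)=0$.

This assumption is in force throughout. It requires no concavity. Unlike [2], we allow a class to be priced out completely. The next assumption is used only where stated.

*Assumption 2 (Comparable service rates):* $\max_k\beta_k/\min_k\beta_k\le\exp((\log K)^{1/4})$.

It is convenient to control the offered load $y_k=\alpha_k(u_k)/\beta_k$. For $0\le y\le\alpha_k(0)/\beta_k$, let
$$r_k(y)=\beta_k\max\{u:\alpha_k(u)=\beta_ky\},\qquad f_k(y)=y\,r_k(y).$$
Thus $r_k$ is the price per unit of mean holding time. It is nonincreasing and upper semicontinuous.

Under static loads $y$, the steady-state distribution is [14]
$$\pi_y(n)=\frac1{Z(y)}\frac{y^n}{n!},\qquad Z(y)=\sum_{n\in S}\frac{y^n}{n!},$$
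and the average revenue is
$$\lambda(y)=\sum_kf_k(y_k)\,\pi_y\{n:n+e_k\in S\}=\sum_kr_k(y_k)E_y[n_k].\tag{1}$$
We let $\lambda^s=\sup_y\lambda(y)$, and call $c(y)=E_y|n|$ the carried load.

To describe dynamic policies, generate class $k$ requests from a Poisson process of intensity $\beta_k\,dt\,dq$, where $q>0$ is a mark. Give every request an independent holding time. A policy selects predictable loads $y_k(t)$, with $y_k(t)=0$ when class $k$ does not fit, and a request is admitted when $q\le y_k(t)$. The policy may randomize and use the whole past, but it does not know future arrivals or residual holding times. The network starts empty, and
$$\lambda^*=\sup_{\text{policies}}\ \limsup_{T\to\infty}\frac1T\,E\int_0^T\sum_kf_k(y_k(t))\,dt.\tag{2}$$

### B. Preliminaries

We first decompose revenue by marginal value, as in [15]. For a cost $w\ge0$, let
$$\Pi_k(w)=\max_y\,[f_k(y)-wy],$$
and let $\eta_k(w)$ be the smallest maximizer. The function $\Pi_k$ is convex with right derivative $-\eta_k$, and it vanishes for large $w$. Hence $\eta_k$ is nonincreasing and right-continuous, and $\Pi_k(w)=\int_w^\infty\eta_k$. Define the concave function
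$$\hat f_k(x)=\int_0^\infty\min\{x,\eta_k(w)\}\,dw,\qquad x\ge0.$$

*Lemma 1:* (a) If $0<y\le\eta_k(w)$, then $r_k(y)\ge w$. (b) $f_k\le\hat f_k$. (c) For every $x\ge0$ there is a load $y\le x$ with $f_k(y)\ge\hat f_k(x)/2$.

*Proof:* Part (a) follows from $\Pi_k(w)\ge0$ and the monotonicity of $r_k$. Let $w_x=\min\{w\ge0:\eta_k(w)\le x\}$. Then
$$\hat f_k(x)=w_xx+\Pi_k(w_x),$$
which gives (b). The load $\eta_k(w_x)\le x$ has $f_k$-value at least $\Pi_k(w_x)$. If $w_x>0$, then $x<\eta_k(w)$ for all $w<w_x$, so $x$ is an attainable load and $f_k(x)\ge w_xx$ by (a). The better of the two choices gives (c). ■

For $N\in\mathbb Z_+^K$, let
$$\operatorname{rk}(N)=\max\{|n|:n\in S,\ n\le N\}.$$
Let $G(\rho)=E[\operatorname{rk}(N)]$, where $N$ has independent Poisson coordinates with mean vector $\rho$. The function $G$ is nondecreasing.

*Lemma 2:* For any finite downward-closed state space and any $\rho\ge0$:

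(a) $c(\rho)\le\log_2Z(\rho)$ and $G(\rho)\le\log_2Z(\rho)$.

(b) If $c(\rho)\le m$, where $m>0$, then $\log Z(\rho)\le m\,(1+\log_+(|\rho|/m))$.

(c) If every $e_k$ is a state and $|\rho|\ge1$, then $c(\rho)\ge1/2$.

*Proof:* By downward closure,
$$Z(2\rho)=\sum_{n\in S}\sum_{p\le n}\frac{\rho^p}{p!}\frac{\rho^{n-p}}{(n-p)!}\le Z(\rho)^2,$$
so $E_\rho[2^{|n|}]\le Z(\rho)$. Also $Z(\rho)=E\sum_{p\in S}\binom Np\ge E[2^{\operatorname{rk}(N)}]$. Jensen's inequality gives (a).

The function $c(t\rho)=t\frac d{dt}\log Z(t\rho)$ is at most $t|\rho|$. It is nondecreasing, because its derivative in $\log t$ is a variance. Therefore $\log Z(\rho)\le\int_0^1\min\{m,t|\rho|\}\,dt/t$, which gives (b).

For (c), use $c(\rho)\ge1-1/Z(\rho)$ and $Z(\rho)\ge1+|\rho|$. ■

We use the following inequality of Boucheron, Lugosi and Massart for configuration functions [16]. If $Y$ is the size of the largest member of a downward-closed family contained in a random set whose elements are included independently, then $\log E[e^{\xi Y}]\le(e^\xi-1)E[Y]$ for $\xi\ge0$. Approximating Poisson variables by binomial ones, and noting that $\operatorname{rk}$ is bounded, we obtain
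$$\log E[e^{\xi\operatorname{rk}(N)}]\le e^\xi G(\rho)\tag{3}$$
for every Poisson vector $N$ with mean at most $\rho$.

## III. Performance of Static Prices

Fix a dynamic policy, and put $\ell=10\log K$. Given a vector $\rho$, say that a class $k$ request is *counted* if its mark is at most $\rho_k$. Define
$$V(\rho)=\limsup_{T\to\infty}\frac1T\int_0^T\sum_kE[\min\{y_k(t),\rho_k\}]\,dt.$$
The expected number of counted class $k$ calls in progress at time $t$ is
$$\int_0^t\beta_ke^{-\beta_k(t-s)}E[\min\{y_k(s),\rho_k\}]\,ds.\tag{4}$$
So $V(\rho)$ is also the upper time average of the expected number of counted calls in progress.

These calls are among the counted requests, admitted or not, whose holding intervals cover $t$. Such requests form a Poisson vector with mean at most $\rho$. Consequently
$$V(\rho)\le G(\rho)\le|\rho|.\tag{5}$$

### A. The Load Carried by a Dynamic Policy

In this subsection $K$ exceeds a sufficiently large absolute constant, and $\rho$ and $m$ satisfy
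$$|\rho|\le3K^4,\qquad m\ge\tfrac12,\qquad c(\rho|_U)\le m\ \text{ for every set }U\text{ of classes}.\tag{6}$$
Since $1+\log(6K^4)\le\ell$, Lemma 2(b) gives $\log Z(\rho)\le m\ell$.

For $p\in\mathbb Z_+^K$ let $Z_p=\sum_{n\ge0:\,p+n\in S}\rho^n/n!$. If $p\in S$, then $1\le Z_p\le Z(\rho)$, and we define the *container*
$$U(p)=\{k:Z_{p+e_k}\ge e^{-\sqrt\ell}Z_p\}.$$

*Lemma 3:* Under (6), $G(\rho|_{U(p)})\le2m\sqrt\ell$ for every $p\in S$.

*Proof:* The sum $\sum_k\rho_kZ_{p+e_k}/Z_p$ is the carried load of the state space $\{n\ge0:p+n\in S\}$. By Lemma 2(a) it is at most $\log_2Z_p\le2m\ell$. Hence $\sum_{k\in U(p)}\rho_k\le2m\ell e^{\sqrt\ell}$. Applying Lemma 2(a) and (b) to $\rho|_{U(p)}$ on $S$, we get
$$G(\rho|_{U(p)})\le\frac{m(1+\sqrt\ell+\log2\ell)}{\log2}\le2m\sqrt\ell.\quad\blacksquare$$

Consider a collection of calls with count vector $X\in S$, some of which are designated as *survivors*. Its *fingerprint* $p$ is built as follows. Start with $p=0$. While there is an untested call whose class is outside the current $U(p)$, test the earliest such call. If it is a survivor and has class $k$, replace $p$ by $p+e_k$.

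Each replacement divides $Z_p$ by more than $e^{\sqrt\ell}$, and $Z_p$ stays at least one because $p\le X$. At termination all untested calls have their classes in $U(p)$. Therefore
$$|p|\le m\sqrt\ell,\qquad |X|\le(\text{number of tests})+\operatorname{rk}\big((X-p)|_{U(p)}\big).\tag{7}$$

The next lemma treats several fingerprints at once. If they fit in the network together, the leading term is paid only once.

*Lemma 4:* Assume (6). Let $N_1,\dots,N_W$, with $W\le\ell$, be independent Poisson vectors with means at most $\rho$. Let $p_1,\dots,p_W$ be any random vectors in $\mathbb Z_+^K$ such that $p_j\le N_j$, $|p_j|\le m\sqrt\ell$ and $\sum_jp_j\in S$. Then $Y=\sum_j\operatorname{rk}((N_j-p_j)|_{U(p_j)})$ satisfies
$$E[Y]\le\frac{8m\ell}{\log\ell}+Wm\ell^{5/8}.$$

*Proof:* Let $\mathcal P$ be the set of deterministic tuples $(a_1,\dots,a_W)$ in $\mathbb Z_+^K$ with $|a_j|\le m\sqrt\ell$ and $\sum_ja_j\in S$. For $\xi\ge0$, the term corresponding to the realized tuple shows that
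$$e^{\xi Y}\le\sum_{\mathcal P}\prod_j\binom{N_j}{a_j}\exp\Big(\xi\operatorname{rk}\big((N_j-a_j)|_{U(a_j)}\big)\Big),$$
where terms with $a_j\not\le N_j$ are zero. A Poisson vector $N$ of mean $\sigma$ satisfies $E[\binom Na\varphi(N-a)]=(\sigma^a/a!)\,E[\varphi(N)]$. By independence, (3) and Lemma 3,
$$E[e^{\xi Y}]\le\exp\big(2Wm\sqrt\ell\,e^\xi\big)\sum_{\mathcal P}\prod_j\frac{\rho^{a_j}}{a_j!}.$$
By the multinomial theorem, the tuples with sum $n$ contribute at most $W^{|n|}\rho^n/n!$ to the last sum. Only $|n|\le Wm\sqrt\ell$ occurs, so the sum is at most $W^{Wm\sqrt\ell}Z(\rho)$. Jensen's inequality now gives
$$\xi E[Y]\le m\ell+Wm\sqrt\ell\,(\log W+2e^\xi).$$
Taking $\xi=\frac18\log\ell$ proves the claim for large $\ell$. ■

*Lemma 5:* Under (6), $V(\rho)=O(m\ell/\log\ell)$. If Assumption 2 also holds, then $V(\rho)=O(m\ell/\log^2\ell)$.

*Proof:* Fix a time $t$. Let $X$ describe the counted calls in progress, and let $N\ge X$ be the Poisson vector used for (5). Designate every call as a survivor, so that the number of tests is $|p|$. By (7) and Lemma 4 with $W=1$,
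$$E|X|\le m\sqrt\ell+\frac{8m\ell}{\log\ell}+m\ell^{5/8}.$$
This proves the first claim.

Under Assumption 2, the classes can be divided into at most $\ell^{1/4}$ bands, each with service rates in an interval $(\gamma/2,\gamma]$. Let $\tau=\lfloor\frac18\log\ell\rfloor$, and take $t$ large. For each band consider the $\tau$ windows
$$\big(t-i/\gamma,\ t-(i-1)/\gamma\big],\qquad i=1,\dots,\tau.$$
Index the pairs of a band and one of its windows by $j=1,\dots,W$, so that $W\le\tau\ell^{1/4}$.

Let $N_j$ describe the counted requests of the band that arrive in the window. These vectors are independent and Poisson, with means at most $\rho$. Let $X_j\le N_j$ describe those requests that are admitted and are in progress at the end of the window. Then $X_j\in S$. Designate as survivors the calls still in progress at time $t$, and let $p_j$ be the resulting fingerprint. The fingerprints consist of distinct calls that are all present at time $t$, so $\sum_jp_j\in S$.

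Given the history up to the end of window $j$, the calls of $X_j$ survive independently, each with probability at least $e^{-\tau}\ge\ell^{-1/8}$. The next call to be tested is determined by that history and the outcomes of the previous tests in this window. Each test therefore succeeds with conditional probability at least $\ell^{-1/8}$. It follows that the expected number of tests is at most $\ell^{1/8}E|p_j|\le m\ell^{5/8}$. By (7) and Lemma 4,
$$\sum_jE|X_j|\le\frac{8m\ell}{\log\ell}+2Wm\ell^{5/8}\le\frac{9m\ell}{\log\ell}.\tag{8}$$

On the other hand, a call admitted in a window lasts to the end of that window with probability at least $1/e$. Hence
$$E|X_j|\ge\frac\gamma{2e}\int_{\text{window}}\ \sum_{k\in\text{band}}E[\min\{y_k(s),\rho_k\}]\,ds.$$
Summing over $j$ and averaging over $t$, we obtain from (8) that $\tau V(\rho)/(2e)\le9m\ell/\log\ell$. This is the second claim. ■

### B. A Short List of Prices

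Let $\bar n_k=\max\{a\in\mathbb Z_+:ae_k\in S\}$. Call class $k$ *narrow* if $\bar n_k\ge3K^2$, and *wide* otherwise. The narrow classes can be handled by the fluid program
$$F=\max\Big\{\sum_k\hat f_k(x_k):\ x\ge0,\ Mx\le C,\ x_k=0\text{ for wide }k\Big\}.$$
Let $x$ be a maximizer. By Lemma 1(c) and concavity, we can choose loads $y^{\rm f}\le x/4$ with $f_k(y_k^{\rm f})\ge\hat f_k(x_k)/8$.

*Lemma 6:* Every policy earns at most $F$ from the narrow classes, and $F\le16\lambda(y^{\rm f})$.

*Proof:* By (4), the average of $E[y_k(t)]$ over $[0,T]$ differs by a vanishing amount from the average expected number of class $k$ calls. The latter averages satisfy the capacity constraints. Lemma 1(b) and Jensen's inequality give the first claim.

For narrow $k$ put $z_k=x_k/2+\bar n_k/(2K)$, and for wide $k$ put $z_k=0$. Then $Mz\le C$, and $z_k-1\ge2y_k^{\rm f}+K/2$ for narrow $k$. Let $N$ be Poisson with mean $y^{\rm f}$. For narrow $k$, Chebyshev's inequality gives
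$$P(N_k>z_k-1)\le\frac{y_k^{\rm f}}{(y_k^{\rm f}+K/2)^2}\le\frac1{2K}.$$
Thus, with probability at least $1/2$, we have $N+e_k\in S$ for every narrow $k$. Conditioning on $N\in S$ can only increase this probability, and it produces $\pi_{y^{\rm f}}$. The second claim follows from (1). ■

Now let $\eta(w)$ have coordinates $\eta_k(w)$ for wide $k$ and zero for narrow $k$. Put
$$w_0=\min\{w\ge0:|\eta(w)|\le1\},\qquad J=\lceil\log_2(3K^3)\rceil,$$
$$w_i=2^{-i}w_0,\qquad y^i=\min\{\eta(w_i),3K^3\},\qquad 0\le i\le J,\tag{9}$$
where the last minimum is taken coordinatewise. Under $y^i$, each wide class is sold at its monopoly price for a common cost $w_i$ per unit of holding time, subject to a cap on its load.

Our list is $y^{\rm f},y^0,\dots,y^J$. If all classes are wide, as they are with unit capacities, it does not depend on the routes.

### C. The Revenue Guarantee

*Proposition 1:* Under Assumption 1,
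$$\lambda^*\le O(\log^2K)\,\max\{\lambda(y^{\rm f}),\lambda(y^0),\dots,\lambda(y^J)\},\tag{10}$$
$$\lambda^*\le O\Big(\frac{\log^2K}{\log\log K}\Big)\,\lambda^s.\tag{11}$$
Under Assumptions 1 and 2,
$$\lambda^*\le O\Big(\frac{\log^2K}{(\log\log K)^2}\Big)\,\lambda^s.\tag{12}$$

*Proof:* Let $R$ be the revenue of the fixed policy. By Lemmas 1(b) and 6, and the reverse Fatou lemma,
$$R\le16\lambda(y^{\rm f})+\int_0^\infty V(\eta(w))\,dw.$$
We divide the integral into three ranges.

Under $y^0=\eta(w_0)$, the network is empty with probability $1/Z(y^0)\ge1/e$. By (5) and (1),
$$\int_{w_0}^\infty V(\eta(w))\,dw\le\sum_{k\text{ wide}}\Pi_k(w_0)\le\sum_kf_k(y_k^0)\le e\lambda(y^0).$$
If $w_0=0$ the proof is complete. Otherwise, for $i\ge1$ we have $|y^i|>1$, and hence $c(y^i)\ge1/2$. Lemma 1(a) gives
$$w_i\,c(y^i|_U)\le\lambda(y^i|_U)\qquad\text{for every }U.\tag{13}$$

At most $3K^3$ wide calls can be in progress. Therefore
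$$\int_0^{w_J}V(\eta(w))\,dw\le3K^3w_J\le2w_1\le4\lambda(y^1).$$

For $1\le i\le J$, the integral over $[w_i,w_{i-1}]$ is at most $w_iV(\eta(w_i))$. Since $|y^i|\le3K^4$, Lemma 2(b) gives
$$\log Z(y^i)\le\ell\,c(y^i).\tag{14}$$
Consider any state $n$ supported on the classes whose load was reduced by the cap in (9). These classes have $y_k^i=3K^3$ and $n_k<3K^2$, so $Z(y^i)\ge(y^i)^n/n!\ge K^{|n|}$. By (14), $|n|\le10c(y^i)$. It follows that $V(\eta(w_i))\le V(y^i)+10c(y^i)$.

Combining the three ranges,
$$R\le16\lambda(y^{\rm f})+e\lambda(y^0)+4\lambda(y^1)+\sum_{i=1}^J\big[10\lambda(y^i)+w_iV(y^i)\big].\tag{15}$$
By (5), Lemma 2(a), (13) and (14), we have $w_iV(y^i)\le2\ell\lambda(y^i)$. This proves (10), and also proves (11) and (12) for bounded $K$.

For large $K$, apply Lemma 5 with $\rho=y^i$ and $m=\max_Uc(y^i|_U)$. By (13), $w_im\le\lambda^s$. Substituting in (15) gives (11) and (12). ■

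The guarantee does not extend to every local maximum of $\lambda$. The starting point of a gradient method such as those of [1], [2] therefore matters.

*Example 1:* **(A Poor Local Maximum)** Take two links of capacity one. Classes 1 and 2 use one link each, and class 3 uses both. Let $r_1(y)=r_2(y)=1-y/a^4$ and $r_3(y)=a(1-y)$, with $a$ large. Write $y_k=a^2x_k$ for $k=1,2$. Uniformly over $x_1,x_2\in[1/2,2]$ and $y_3\in[0,1]$, Eqn. (1) gives
$$\lambda=2-a^{-2}(x_1+1/x_1+x_2+1/x_2)+O(a^{-3}).$$
A maximizer over this box has $x_1,x_2$ in the interior, so it is a local maximum of $\lambda$ with value below 2. Serving class 3 alone with $y_3=1/2$ earns $a/6$.

## IV. Networks That Attain the Bounds

### A. Construction

Let $D$ be a large integer, and put
$$h=\lceil D/\log D\rceil,\qquad b=D^9,\qquad\epsilon=D^{-6}.$$
Take a complete binary tree with levels $0,\dots,D-1$, and call its vertices *blocks*. A block $v$ at level $|v|$ has weight $2^{-|v|}$, so the blocks have total weight $D$.

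A class is a pair $k=(v,x)$, where $v$ is a block and $x$ is a word over $b$ letters with length between $h+1$ and $2h$. Its *head* consists of the first $h$ letters of $x$. Its weight is $\omega_k=2^{-|v|}$, and $\omega(I)$ denotes the total weight of a set $I$ of classes. Demands are linear:
$$r_k(y)=\omega_k(1-y/\epsilon),\qquad0\le y\le\epsilon.$$

*Lemma 7:* For large $D$, one can assign to each block $v$, strict descendant $v'$ and head $z$ a prefix-closed set $A(v,v',z)$ of words of length at most $2h$, with the following properties.

1) For any block $v'$ and any words $x_v$ of length $2h$, one for each strict ancestor $v$, there is a head $z$ such that $x_v\in A(v,v',z)$ for all these $v$.
2) For any block $v$, any $j\ge1$, any $32j^2$ distinct descendants $v_i'$ at distance $j$, and any heads $z_i$, the set $\bigcap_iA(v,v_i',z_i)$ has fewer than $D^4$ nonempty words.

*Proof:* For each triple $(v,v',z)$, with $v'$ at distance $j$ from $v$, retain each nonempty word with probability $b^{-1/(8j^2)}$. Make all choices independently. Let $A(v,v',z)$ consist of the words all of whose nonempty prefixes are retained.

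In 1), the $b^h$ heads succeed independently, each with probability at least $\prod_{j\ge1}b^{-2h/(8j^2)}\ge b^{-h/2}$. All of them fail with probability at most $\exp(-b^{h/2})\le\exp(-e^{4D})$. There are at most $2^Db^{2hD}=e^{O(D^2)}$ cases.

In 2), a word is retained for all $32j^2$ triples with probability $b^{-4}$. There are at most $(4b)^s$ prefix-closed sets with $s$ nonempty words, since each is a plane tree with $s$ lettered edges. The intersection therefore has $s=D^4$ or more nonempty words with probability at most $(4b^{-3})^s\le b^{-2D^4}$. There are at most $D2^D(2^Db^h)^{32D^2}=b^{O(D^3)}$ cases.

Both union bounds tend to zero. ■

Fix such sets. Two classes *conflict* in the following cases, and in no others:

- $(v,x)$ and $(v,x')$ conflict if neither word is a prefix of the other.
- If $v'$ is a strict descendant of $v$ and $x'$ has head $z$, then $(v,x)$ and $(v',x')$ conflict if $x\notin A(v,v',z)$.

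A set of classes without conflicts is *independent*.

Group the classes $(v,x)$ whose words have length $h+s$ into the *slot* $(v,s)$, for $1\le s\le h$. An independent set has at most one class in each slot. Arrange the slots in a tree. The parent of $(v,s)$ is $(v,s-1)$ if $s>1$, and is the last slot of the parent block, when there is one, if $s=1$. Slot $(v,s)$ has depth $h|v|+s\le hD$. Classes in incomparable slots never conflict. Giving each slot the weight of its block, the slots have total weight $hD$.

Suppose that a class has been chosen in every strict ancestor of a slot $(v,s)$, and that these classes are independent. Then the slot has a *menu* of $b$ classes that conflict with none of them. If $s>1$, take the one-letter extensions of the word in the parent slot, which have the same head as that word. If $s=1$, take the one-letter extensions of the first head supplied by Lemma 7, part 1.

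### B. Revenue of Static Prices

Let $I$ be independent. Call a block *active* if it contains a member of $I$. The members in an active block have a common head. Call a block *crowded* if, for some $j\ge1$, at least $32j^2$ of its descendants at distance $j$ are active.

For each crowded block, select such a $j$ and $32j^2$ such descendants, by a fixed rule that looks only at its strict descendants. Their heads determine an intersection as in Lemma 7, part 2. Define $L(I)$ as the set of classes $(v,x)$ for which at least one of the following holds:

- $x$ is a proper prefix of a word $x'$ with $(v,x')\in I$.
- $v$ is crowded and $x$ belongs to the selected intersection.

*Lemma 8:* Every independent set satisfies $\omega(I\setminus L(I))\le193$. Moreover, consider any loss network containing these classes, in which each of them has at most one call in progress and those in progress always form an independent set $I$. Under any static prices, $E[\omega(I\cap L(I))]\le2/D$.

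*Proof:* All members of $I$ in a crowded block belong to $L(I)$, because they do not conflict with the members in the selected descendants. In an active block that is not crowded, only the longest word lies outside $L(I)$. It is therefore enough to bound the total weight of the active uncrowded blocks.

The topmost such blocks form an antichain in the binary tree, so their total weight is at most one. Each has fewer than $32j^2$ active descendants at distance $j$. The total weight is thus at most
$$1+\sum_{j\ge1}32j^22^{-j}=193.$$

For the second claim, $L(I)$ has at most $h+D^4\le2D^4$ classes in each block, so $\omega(L(I))\le2D^5$. If $k\in I\cap L(I)$, then $k\in L(I\setminus\{k\})$. The product form gives $\pi_y(n)\le\epsilon\,\pi_y(n-e_k)$ whenever $n_k=1$. Hence
$$P\big(k\in I\cap L(I)\big)\le\epsilon\,P\big(k\in L(I)\big).$$
Multiplying by $\omega_k$ and summing gives the bound $2\epsilon D^5=2/D$. ■

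In the next two subsections, given a large $K$, we take $D=\lfloor(\log K)/40\rfloor$. Even $D$ copies of the construction have at most $D2^Dhb^{2h}\le e^{40D}\le K$ classes. We bring the total to $K$ by adding classes with zero demand, each on its own unit link.

### C. Separated Service Rates

*Proposition 2:* For all large $K$ there is a network satisfying Assumption 1, with $K$ classes, linear demands, and at most $K^2$ links, all of capacity one, for which
$$\lambda^*/\lambda^s=\Omega(\log^2K/\log\log K).$$

*Proof:* For each conflicting pair, introduce a unit link used by those two classes. The states are then the independent sets. Since $r_k\le\omega_k$, Eqn. (1) and Lemma 8 give $\lambda^s\le194$.

Give the classes in slots of depth $d$ the service rate $\beta(d)=D^{4d}$. Call a slot *open* if all its strict ancestors are occupied, while it and all its descendants are empty. The dynamic policy offers every class on the menu of an open slot at load $\epsilon/2$, and prices out all other classes. Every offered class fits. An open slot of depth $d$ receives calls at rate $b\epsilon\beta(d)/2=D^3\beta(d)/2$.

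This policy defines a finite Markov chain in which the empty state is always reachable. Consider its steady state. For a slot $\sigma$ of depth $d$, let $B_\sigma$ be the event that $\sigma$ is empty and all its strict ancestors are occupied.

The chain enters $B_\sigma$ only through a departure from $\sigma$ or an admission to its parent. The admission rate of a slot equals its departure rate, so entries occur at rate at most $2\beta(d)$.

While $B_\sigma$ holds, no descendant of $\sigma$ admits a call. The descendants hold at most $2^Dh$ calls, each with service rate at least $\beta(d+1)$. These calls clear in mean time at most $(1+\log(2^Dh))/\beta(d+1)\le2D/\beta(d+1)$. If $B_\sigma$ still holds at that point, then $\sigma$ is open. Multiplying the entry rate by the mean duration of a visit,
$$P(B_\sigma)\le2\beta(d)\left(\frac{2D}{\beta(d+1)}+\frac2{D^3\beta(d)}\right)=\frac8{D^3}.$$

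If a slot is empty, then $B_\sigma$ holds for the first empty slot $\sigma$ on the path to it from the root. Every slot is therefore occupied with probability at least $1-8hD/D^3\ge1/2$. Each call pays half its weight per unit of mean holding time, so
$$\lambda^*\ge hD/4=\Omega(\log^2K/\log\log K).\quad\blacksquare$$

### D. Equal Service Rates

*Proposition 3:* For all large $K$ there is a network satisfying Assumption 1, with $K$ classes, linear demands, and $\beta_k=1$ for all $k$, for which
$$\lambda^*/\lambda^s=\Omega\big((\log K/\log\log K)^2\big).$$
The number of links may be exponential in $K$.

*Proof:* Take $D$ copies of the construction. Allow the tuples $(I_0,\dots,I_{D-1})$ of independent sets such that, for some index $a$,
$$\sum_{a'\ne a}\omega(I_{a'})\le1.$$
This family is downward closed. It is the state space of a loss network with a unit link for each class and, for each minimal forbidden set $Q$, a link of capacity $|Q|-1$ used by the classes in $Q$.

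In every state, the sets $I_a\setminus L(I_a)$ have total weight at most $194$. By Lemma 8, the remaining calls have expected weight at most $D\cdot2/D$ under static prices. Hence $\lambda^s\le196$.

Let $H=1+3\log D$. At each time $iH$, the dynamic policy checks whether the calls in progress have total weight at most one and copy $i\bmod D$ is empty. If so, it runs a *filling phase* in that copy during $[iH,iH+1]$. It admits no other calls.

A phase is divided into $hD$ equal intervals. In interval $d$, consider each slot of depth $d$ whose strict ancestors have all admitted a call during this phase. Its menu is determined by those calls, whether or not they have since departed. The slot offers this menu at load $\epsilon/2$ per class until one call is admitted or the interval ends.

The calls admitted in a phase form an independent set, and the other copies hold weight at most one throughout. All these admissions are therefore feasible. A slot that offers its menu receives no call with probability $\exp(-D^3/(2hD))\le e^{-D/2}$. Given that the phase is run, each slot admits a call with probability at least $1-hDe^{-D/2}\ge1/2$. The phase then has expected revenue at least $hD/4$.

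A phase admits at most $2^Dh$ calls, of total weight at most $hD\le D^2$. At time $iH$, the expected weight in progress is thus at most
$$D^2\sum_{j\ge1}e^{-(jH-1)}\le\frac2D\le\frac14,$$
and the expected number of calls in copy $i\bmod D$ is at most
$$2^Dh\sum_{j\ge1}e^{-(jDH-1)}\le\frac14.$$
By Markov's inequality, each phase is run with probability at least $1/2$. Consequently
$$\lambda^*\ge\frac{hD}{8H}=\Omega\big((\log K/\log\log K)^2\big).\quad\blacksquare$$

*Corollary 1:* Over networks with $K$ classes and $\lambda^s>0$, the supremum of $\lambda^*/\lambda^s$ is $\Theta(\log^2K/\log\log K)$ under Assumption 1. It is $\Theta((\log K/\log\log K)^2)$ under Assumptions 1 and 2, and also under Assumption 1 with equal service rates.

*Proof:* Combine Propositions 1–3. ■

## V. Conclusions

Under Assumption 1, replacing the dynamic program of a loss network by $K$ fixed prices costs at most a polylogarithmic factor in $K$, whatever the topology and capacities. We have found the exact order of this factor, both for arbitrary and for comparable service rates. A local maximum of the static revenue can be far worse, and the list of Section III-B provides starting points of which at least one is within $O(\log^2K)$ of optimal.

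The results concern long-run averages, and the list uses the true traffic parameters. They give no bound on the time needed to reach steady state or to learn the prices on-line. Two further questions remain open: the worst-case ratio when the spread of service rates lies between that of Assumption 2 and that of Proposition 2, and the effect of demand substitution between classes.
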